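\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\kap}{\varkappa}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\pd}{\pi_\delta}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\begin{document}
\title[A short proof of the fluctuation theorem for sampled linear systems]{A short proof of the fluctuation theorem for linear control systems with small additive noise and fast periodic sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a linear system under linear state feedback, sampled and held with period $\delta$, with additive Brownian noise of size $\eps$ in the dynamics and in the measurements. Dhama and Pahlajani proved a first-order pathwise expansion of its state on finite time intervals, in which sampling produces an effective drift when $\delta$ and $\eps$ are comparable. We give a short proof of their theorem. When the proposed expansion is substituted into the sampled equation, the defect reduces to errors of Riemann sums, and the only tools needed are Taylor's formula and the inequalities of Gronwall and Doob. One estimate covers all three asymptotic regimes, and the system matrix need not be invertible. When $\delta/\eps$ is a fixed positive constant, the bound on the expected maximal remainder improves from order $\eps^{3/2}$ to order $\eps^2$. A scalar example attains the latter order.
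\end{abstract}

\maketitle

\section{Introduction}

A digital controller reads the state of a plant at discrete instants and keeps its input constant between readings. The resulting \emph{sampled-data system} \cite{CF95} only approximately obeys the ordinary differential equation ({\sc ode}) for which the feedback law was designed. Random disturbances cause a further deviation. They are commonly modelled by a stochastic differential equation ({\sc sde}) with small noise, whose solution, in the absence of sampling, has a classical expansion in powers of the noise intensity \cite{FW12}.

Dhama and Pahlajani \cite{DP20} determined how these two deviations combine over a finite time horizon, for a linear system with sampling period $\delta$ and additive Brownian noise of size $\eps$. The state $X_t$ converges to the solution $x(t)$ of the closed-loop {\sc ode}. Their main result \cite[Theorem 2]{DP20} says that if $\delta/\eps\to\cc\in[0,\infty)$, then $X_t=x(t)+\eps Z_t+o(\eps)$, with an explicit bound on the expected supremum of the remainder. Here $Z$ solves a linear {\sc sde} with an \emph{effective drift} proportional to $\cc$. The purpose of the present paper is to give a simpler proof of this theorem.

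The proof in \cite{DP20} is organized around the limit of
\begin{equation}\label{E:old}
\frac1\eps\int_0^t\bigl(X_s-X_{\delta\lfloor s/\delta\rfloor}\bigr)\,ds .
\end{equation}
The sampled {\sc sde} is solved on each sampling interval, using a stochastic integral and the inverse of the system matrix. This splits \eqref{E:old} into three terms, one of which is split into four more. The analysis occupies five lemmas and uses a previously proved rate for the convergence of $X$ to $x$. Later papers treat nonlinear systems \cite{DP22}, jump noise \cite{Dha22}, bounds uniform in time \cite{DS24}, and sampling at renewal times \cite{IK26}. Of these, \cite{DP22} is the closest to an alternative proof: it avoids explicit solutions, and it includes the linear system, with an arbitrary system matrix, when there is no measurement noise. However, \cite{DP22,Dha22,IK26} still proceed by finding the limit of \eqref{E:old} or of a variant of it. We do not consider these more general models.

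Our proof never estimates \eqref{E:old}. Instead of asking how nearly $X$ solves the limiting equation, we ask how nearly the proposed approximation solves the \emph{sampled} equation. The defect then does not contain $X$, so we need no formula for $X$, no bound on its moments or increments, and no prior convergence theorem. No stochastic integral appears. The outcome is a single expansion on each finite time interval,
\[
X=x+\eps Y+\delta U+O\bigl(\eps\delta+\delta^2|x_0|\bigr)\qquad\text{for all }\eps,\delta>0,
\]
where $x_0$ is the initial state, $Y$ and $U$ do not depend on $\eps$ or $\delta$, and the remainder is measured in expected supremum norm. The main theorem of \cite{DP20} follows in two lines, with a better rate. So does its counterpart for $\delta/\eps\to\infty$, whose proof is only outlined there.

The strategy is borrowed from numerical analysis. Inserting a corrected solution into a scheme and then appealing to stability is the standard way to expand a global discretization error; see Hairer and Lubich \cite{HL84} and \cite[Section II.8]{HNW93}. Error bounds that involve both the step size and the noise intensity were developed by Milstein and Tretyakov \cite{MT97}. The estimates for Riemann sums in Lemma \ref{L:riemann} are also of a familiar kind. The cancellation in part (b) is the one behind \cite[Lemma 6]{DP20}, and part (c) is the usual reason why the Euler scheme has strong order one for additive noise \cite{KP92}. Our contribution is to show that these devices suffice for the whole theorem.

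Section \ref{S:results} describes the model and states the results. Section \ref{S:mean} treats the mean behavior; it is included for completeness and is not used afterwards. The main theorem is proved in Section \ref{S:fluct}. Section \ref{S:examples} shows by two examples that the new rate is attained, and Section \ref{S:conclusions} concludes.

\section{Problem Statement and Results}\label{S:results}

Let $A\in\BR^{n\times n}$, $B\in\BR^{n\times m}$, $K\in\BR^{m\times n}$ and $x_0\in\BR^n$ be arbitrary, and abbreviate
\[
G\triangleq BK,\qquad F\triangleq A-BK .
\]
Under the feedback $u=-Kx$, the system $\dot x=Ax+Bu$ started at $x_0$ has the trajectory $x(t)=e^{tF}x_0$, which satisfies
\begin{equation}\label{E:x}
x(t)=x_0+\int_0^tFx(s)\,ds .
\end{equation}
Now suppose that the state is read only at multiples of $\delta>0$, so that the latest reading at time $t$ was made at time $\pd(t)\triangleq\delta\lfloor t/\delta\rfloor$. Let $W$ and $V$ be independent standard $n$-dimensional Brownian motions, let $\eps W$ disturb the dynamics, and let $\eps V$ corrupt the readings. The state $X=X^{\eps,\delta}$ is then the continuous solution of
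\begin{equation}\label{E:X}
X_t=x_0+\int_0^t\bigl[AX_s-GX_{\pd(s)}-\eps GV_{\pd(s)}\bigr]\,ds+\eps W_t ,
\end{equation}
which is equation (10) of \cite{DP20}. Because the noise is additive, this equation and those below can be solved path by path.

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\|f\|_t\triangleq\sup_{0\le s\le t}|f(s)|$. Throughout, $C$ denotes a positive constant that depends only on $A,B,K,n$ and may change from line to line. The first result is \cite[Theorem 1]{DP20}.

\begin{thm}\label{T:mean}
For all $\eps,\delta,T>0$ and $t\in[0,T]$,
\[
\BE\|X-x\|_t\le C\bigl[\eps\sqrt T(T+1)+\delta e^{CT}|x_0|\bigr]e^{Ct}.
\]
\end{thm}

To describe the fluctuations, let $\delta=\delta_\eps\searrow0$ as $\eps\searrow0$, and suppose that $\cc\triangleq\lim_{\eps\searrow0}\delta/\eps$ exists in $[0,\infty]$. As in \cite{DP20}, Regimes 1, 2 and 3 are the cases $\cc=0$, $0<\cc<\infty$ and $\cc=\infty$. When $\cc$ is finite, put $\kap(\eps)\triangleq|\delta/\eps-\cc|$ and choose $\eps_0\in(0,1)$ such that $\kap(\eps)<1$ for $0<\eps<\eps_0$. Here is the main theorem.

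\begin{thm}\label{T:main}
In Regime 1 or 2, let $Z$ solve
\begin{equation}\label{E:Z}
Z_t=\int_0^tFZ_s\,ds-G\int_0^tV_s\,ds+\frac{\cc}{2}\,G\int_0^tFx(s)\,ds+W_t .
\end{equation}
Then for all $T>0$ and $0<\eps<\eps_0$,
\begin{equation}\label{E:main}
\BE\|X-x-\eps Z\|_T\le\eps(\cc+1)^2Ce^{CT}\bigl[\eps(|x_0|+1)+\kap(\eps)|x_0|\bigr].
\end{equation}
\end{thm}

In Regime 3 the leading correction is deterministic. The next estimate holds in every regime, and in Regime 3 its right-hand side is $o(\delta)$.

\begin{thm}\label{T:three}
Let $U$ solve
\begin{equation}\label{E:U}
U_t=\int_0^tFU_s\,ds+\frac12\,G\int_0^tFx(s)\,ds .
\end{equation}
Then for all $\eps,T>0$ and $0<\delta<1$,
\begin{equation}\label{E:three}
\BE\|X-x-\delta U\|_T\le\delta\,Ce^{CT}\bigl[\eps/\delta+\delta|x_0|\bigr].
\end{equation}
\end{thm}

\begin{rmk}
These statements contain Theorems 2 and 3 of \cite{DP20}, including the dependence of the bounds on $\cc$, $T$ and $x_0$. There $A$ is assumed invertible, the term $\eps(|x_0|+1)$ in \eqref{E:main} is replaced by the larger $\sqrt\eps(|x_0|+1+T)$, and the term $\delta|x_0|$ in \eqref{E:three} is replaced by the larger $\sqrt\delta(1+|x_0|)$.
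\end{rmk}

The proofs use two textbook inequalities. First, for matrices $P,P'$ and continuous functions $y,h$,
\begin{equation}\label{E:gronwall}
y(t)=\int_0^t\bigl[Py(s)+P'y(\pd(s))\bigr]\,ds+h(t)\ \text{ on }[0,T]
\quad\Longrightarrow\quad
\|y\|_T\le e^{(|P|+|P'|)T}\|h\|_T .
\end{equation}
This is Gronwall's inequality applied to $\|y\|_t\le\|h\|_T+(|P|+|P'|)\int_0^t\|y\|_s\,ds$. It also gives uniqueness for all our equations. Second, if $(M_t)_{t\le T}$ is a square-integrable $\BR^n$-valued martingale, in discrete time or with continuous paths, then Doob's $L^2$ inequality \cite[Theorem 1.3.8(iv)]{KS91} for $|M|$ gives
\begin{equation}\label{E:doob}
\BE\sup_{t\le T}|M_t|\le2\bigl(\BE|M_T|^2\bigr)^{1/2};
\qquad\text{in particular,}\quad\BE\|W\|_T=\BE\|V\|_T\le2\sqrt{nT}.
\end{equation}

\section{Limiting Mean Behavior}\label{S:mean}

\begin{proof}[Proof of Theorem \ref{T:mean}]
By \eqref{E:x} and \eqref{E:X}, the difference $y=X-x$ satisfies the equation in \eqref{E:gronwall} with $(P,P')=(A,-G)$ and
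\[
h(t)=G\int_0^t\bigl[x(s)-x(\pd(s))-\eps V_{\pd(s)}\bigr]\,ds+\eps W_t .
\]
Since $|x(s)-x(\pd(s))|\le\delta|F|e^{|F|T}|x_0|$ for $s\le T$, \eqref{E:doob} gives
\[
\BE\|h\|_T\le\delta T|G||F|e^{|F|T}|x_0|+2\eps\sqrt{nT}\,(|G|T+1).
\]
Now apply \eqref{E:gronwall} on $[0,t]$, and use $T\le e^T$ in the first term.
\end{proof}

\section{Analysis of Fluctuations: Regimes 1, 2 and 3}\label{S:fluct}

We write $a\lesssim b$ for $a\le Ce^{CT}b$; this notation absorbs factors of $T$ and $\sqrt T$. Let $Y$ solve \eqref{E:Z} with $\cc=0$, that is,
\begin{equation}\label{E:Y}
Y_t=\int_0^t(FY_s-GV_s)\,ds+W_t .
\end{equation}
By linearity, $Z=Y+\cc U$. Both fluctuation theorems come from the following estimate, which assumes no relation between $\eps$ and $\delta$.

\begin{pro}\label{P:key}
For all $\eps,\delta,T>0$, the remainder $R\triangleq X-x-\eps Y-\delta U$ satisfies
\[
\BE\|R\|_T\lesssim\eps\delta+\delta^2|x_0| .
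\]
\end{pro}

The proof needs one lemma. It concerns the error of the left-endpoint Riemann sum,
\[
Qf(t)\triangleq\int_0^t\bigl[f(s)-f(\pd(s))\bigr]\,ds .
\]

\begin{lem}\label{L:riemann}
Let $\delta,T>0$ and $f:[0,T]\to\BR^n$.
\begin{enumerate}
\item[(a)] If $f$ is $C^1$, then $\|Qf\|_T\le\delta T\|\dot f\|_T$.
\item[(b)] If $f$ is $C^2$, then $\bigl\|Qf-\frac\delta2(f-f(0))\bigr\|_T\le\delta^2\bigl(\|\dot f\|_T+T\|\ddot f\|_T\bigr)$.
\item[(c)] $\BE\|QW\|_T=\BE\|QV\|_T\le2\delta\sqrt{nT}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The integrand has norm at most $\delta\|\dot f\|_T$.

(b) Taylor expansion of $f$ and $\dot f$ at $\pd(s)$ gives
\[
f(s)-f(\pd(s))-\tfrac\delta2\dot f(s)=\bigl(s-\pd(s)-\tfrac\delta2\bigr)\dot f(\pd(s))+\eta(s),
\qquad|\eta(s)|\le\delta^2\|\ddot f\|_T .
\]
Integrate over $[0,t]$. The first term on the right has integral zero over each complete sampling interval, and it contributes at most $\delta^2\|\dot f\|_T$ over the remaining piece $[\pd(t),t]$.

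(c) Writing $s=k\delta+u$ with $0\le u<\delta$, we have
\[
QW(t)=\int_0^\delta\ \sum_{k\ge0:\ k\delta+u\le t}\bigl(W_{k\delta+u}-W_{k\delta}\bigr)\,du .
\]
Fix $u$. As $t$ runs through $[0,T]$, the integrand runs through the partial sums of Brownian increments over disjoint subintervals of $[0,T]$. These sums form a martingale whose last term has second moment at most $nT$. By \eqref{E:doob}, their maximal norm has expectation at most $2\sqrt{nT}$. Integrating in $u$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:key}]
By \eqref{E:x}, \eqref{E:U} and \eqref{E:Y}, the approximation $S\triangleq x+\eps Y+\delta U$ satisfies
\[
S_t=x_0+\int_0^t\bigl[AS_s-GS_s-\eps GV_s\bigr]\,ds+\tfrac\delta2G\bigl(x(t)-x_0\bigr)+\eps W_t .
\]
Subtract this from \eqref{E:X} and write $X_{\pd(s)}=R_{\pd(s)}+S_{\pd(s)}$. We obtain
\begin{equation}\label{E:R}
R_t=\int_0^t\bigl[AR_s-GR_{\pd(s)}\bigr]\,ds+Gr(t),
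\end{equation}
with the defect $r\triangleq QS+\eps QV-\frac\delta2(x-x_0)$. By \eqref{E:gronwall}, $\|R\|_T\lesssim\|r\|_T$, so it remains to bound
\begin{equation}\label{E:r}
r=\bigl[Qx-\tfrac\delta2(x-x_0)\bigr]+Q\bigl[\delta U+\eps(Y-W)\bigr]+\eps\bigl[QW+QV\bigr].
\end{equation}
The formula $x(t)=e^{tF}x_0$, the bound \eqref{E:gronwall} with $(P,P')=(F,0)$, and \eqref{E:doob} give
\begin{equation}\label{E:sizes}
\|\dot x\|_T+\|\ddot x\|_T+\|U\|_T\lesssim|x_0|,\qquad\BE\|Y\|_T\lesssim1 .
\end{equation}
By Lemma \ref{L:riemann}(b), the first term of \eqref{E:r} therefore has norm $\lesssim\delta^2|x_0|$. The function $\delta U+\eps(Y-W)$ is $C^1$, with derivative $\delta(FU+\frac12G\dot x)+\eps(FY-GV)$. So by Lemma \ref{L:riemann}(a), \eqref{E:sizes} and \eqref{E:doob}, the second term has expected norm $\lesssim\delta(\delta|x_0|+\eps)$. By Lemma \ref{L:riemann}(c), the third has expected norm $\lesssim\eps\delta$.
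\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Since $X-x-\eps Z=R+(\delta-\cc\eps)U$, Proposition \ref{P:key} and \eqref{E:sizes} give
\[
\BE\|X-x-\eps Z\|_T\lesssim\eps\delta+\delta^2|x_0|+\eps\kap(\eps)|x_0| .
\]
For $\eps<\eps_0$ we have $\delta\le(\cc+1)\eps$, and \eqref{E:main} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:three}]
In the same way, $X-x-\delta U=R+\eps Y$ has expected norm $\lesssim\eps\delta+\delta^2|x_0|+\eps$. Since $\delta<1$, this gives \eqref{E:three}.
\end{proof}

\begin{rmk}
The effective drift enters only through Lemma \ref{L:riemann}(b), which is deterministic. That estimate is a quantitative form of the rule in digital control that a zero-order hold acts like a delay of half a sampling period \cite{FPW98}.
\end{rmk}

\section{Examples}\label{S:examples}

Two scalar systems ($n=m=1$) on the horizon $T=1$ show that neither term in Proposition \ref{P:key} can be replaced in general by one of smaller order.

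First take $A=B=K=1$ and $0<\delta<1$. Then $F=0$, so $x\equiv x_0$, $U\equiv0$, and $Z_t=Y_t=W_t-\int_0^tV_s\,ds$ for every finite $\cc$. By \eqref{E:r}, $r(1)$ is the sum of $\eps QW(1)$ and a centered Gaussian variable depending only on $V$. The $\lfloor1/\delta\rfloor\ge1/(2\delta)$ complete sampling intervals contribute to $QW(1)$ independent copies of $\int_0^\delta W_u\,du$, each of variance $\delta^3/3$, and the remaining piece is independent of them. Hence $r(1)$ is a centered Gaussian variable with variance at least $\eps^2\delta^2/6$, and $\BE|r(1)|\ge\eps\delta/\sqrt{3\pi}$. On the other hand, \eqref{E:R} gives $|r(1)|\le3\|R\|_1$. Therefore
\[
\BE\|X-x-\eps Z\|_1=\BE\|R\|_1\ge\eps\delta/10 .
\]
In particular, when $\delta=\cc\eps$ with $0<\cc<\infty$, the order $\eps^2$ in Theorem \ref{T:main} is attained.

Next take $A=0$ and $B=K=1$, and let $1/\delta$ be an integer. Then $x(t)=e^{-t}x_0$, $U_t=-\frac t2e^{-t}x_0$ and $\BE Y_t=0$, while \eqref{E:X} gives $\BE X_1=(1-\delta)^{1/\delta}x_0$. Hence, as $\delta\searrow0$,
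\[
\BE\|R\|_1\ge|\BE R_1|=\Bigl|(1-\delta)^{1/\delta}-e^{-1}\bigl(1-\tfrac\delta2\bigr)\Bigr|\,|x_0|
=\Bigl(\frac{5}{24e}+O(\delta)\Bigr)\delta^2|x_0| .
\]

\section{Conclusions}\label{S:conclusions}

For a linear system with additive Brownian noise and periodic sampling, the first-order correction on a finite time interval is the sum of a noise term $\eps Y$ and a sampling term $\delta U$. The three regimes of \cite{DP20} record the relative size of their coefficients. Testing this sum against the sampled equation reduces the error analysis to Riemann sums. The stability bound \eqref{E:gronwall} has an analogue for any Lipschitz drift, so it is natural to ask whether the same approach shortens the proofs for the nonlinear and randomly sampled models of \cite{DP22,IK26}. We have not pursued that question here.

\begin{thebibliography}{HNW93}

\bibitem[CF95]{CF95}
T.~Chen and B.~Francis, \emph{Optimal Sampled-Data Control Systems}, Springer, 1995.

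\bibitem[Dha22]{Dha22}
S.~Dhama, \emph{Asymptotic analysis of dynamical systems driven by Poisson random measures with periodic sampling}, arXiv:2207.08388.

\bibitem[DP20]{DP20}
S.~Dhama and C.~D. Pahlajani, \emph{Approximation of linear controlled dynamical systems with small random noise and fast periodic sampling}, arXiv:2001.07057.

\bibitem[DP22]{DP22}
S.~Dhama and C.~D. Pahlajani, \emph{Fluctuation analysis for a class of nonlinear systems with fast periodic sampling and small state-dependent white noise}, arXiv:2205.09395.

\bibitem[DS24]{DS24}
S.~S. Dhama and K.~Spiliopoulos, \emph{Uniform-in-time bounds for a stochastic hybrid system with fast periodic sampling and small white-noise}, arXiv:2404.18242.

\bibitem[FPW98]{FPW98}
G.~F. Franklin, J.~D. Powell and M.~L. Workman, \emph{Digital Control of Dynamic Systems}, 3rd ed., Addison-Wesley, 1998.

\bibitem[FW12]{FW12}
M.~I. Freidlin and A.~D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed., Springer, 2012.

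\bibitem[HL84]{HL84}
E.~Hairer and C.~Lubich, \emph{Asymptotic expansions of the global error of fixed-stepsize methods}, Numer. Math. \textbf{45} (1984), 345--360.

\bibitem[HNW93]{HNW93}
E.~Hairer, S.~P. N{\o}rsett and G.~Wanner, \emph{Solving Ordinary Differential Equations I: Nonstiff Problems}, 2nd ed., Springer, 1993.

\bibitem[IK26]{IK26}
S.~R. Iyer and V.~Kumar, \emph{Fast random sampling and small noise analysis for stochastic control models}, arXiv:2603.16399.

\bibitem[KP92]{KP92}
P.~E. Kloeden and E.~Platen, \emph{Numerical Solution of Stochastic Differential Equations}, Springer, 1992.

\bibitem[KS91]{KS91}
I.~Karatzas and S.~E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.

\bibitem[MT97]{MT97}
G.~N. Milstein and M.~V. Tretyakov, \emph{Mean-square numerical methods for stochastic differential equations with small noises}, SIAM J. Sci. Comput. \textbf{18} (1997), 1067--1087.

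\end{thebibliography}

\end{document}
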